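# Matching the Brownian Signature by Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream can be summarised by cutting it into pieces and recording a truncated signature of each. The simplest such summary keeps only level one, and is just a subsample. For multidimensional Brownian motion, $m$ samples on a fixed grid lose the Lévy area, and in general solve differential equations no better than to order $m^{-1/2}$.

We show that this loss can be removed by choosing where to cut. Almost surely, a Brownian path in $\mathbb R^d$, $d\ge2$, has an inscribed polygon with $d^{N+o(N)}$ vertices whose signature agrees **exactly** with its own up to level $N$. This number is optimal, and to exponential order it is the dimension of the log signature. With $m$ optimally placed samples, linear interpolation solves all linear controlled differential equations of bounded norm with terminal error $\exp(-(1+o(1))(\log m)^2/(4\log d))$. No encoding in $m^{1+o(1)}$ bits has a better rate. For smooth nonlinear equations the error decays faster than every power of $m$. We also obtain the sharp results for Brownian motion augmented with time.

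## 1 Introduction

Signature features over a partition involve two choices: the truncation level and the partition. The dissertation [Dis24] asks how to make these choices so that few numbers suffice to solve controlled differential equations (CDEs) driven by the path. For bounded variation paths, it shows that pieces of equal length minimise a natural error bound. For Brownian motion augmented with time, it compares three splitting rules experimentally and finds that equal time steps usually do best. Ferrucci, Perrée and Lyons [FPL26] develop the problem further. They show that the truncation level which optimises their bound tends to infinity as the tolerance decreases, and they prove related estimates for rough paths and stochastic equations.

These works optimise bounds in which the errors of the different pieces accumulate. A partition chosen after seeing the path can instead make those errors cancel. We determine how much this gains for Brownian motion, and find that **level one is already enough**. A suitable subsample carries the exact level-$N$ signature at essentially the cost of storing that signature. It also solves linear CDEs at the best rate available to any encoding.

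For $m$ equally spaced samples, Clark and Cameron [CC80] proved that the root mean square error is in general at least of order $m^{-1/2}$. Free choice of knots does not improve this order when the whole trajectory is to be approximated [CMR07], so our results concern terminal values, as in [Dis24]. Step sizes which depend on the future are studied in [GL97; FJ23], where they are shown to be capable of producing a wrong limit, and conditions for convergence are given. Chow's theorem provides a polygon with any given truncated signature, and the number of segments required is studied in [AFS19]. The vertices there are free, whereas ours must be points of the given path, taken in their original order.

Section 2 fixes notation and Section 3 states the results. Section 4 proves a quadrature formula along a Brownian path, which Section 5 uses to construct the partition. Section 6 proves the matching lower bound, Section 7 treats differential equations, and Section 8 discusses limitations.

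## 2 Path signatures

We use [LCL07; FV10] for rough paths and [Reu93] for free Lie algebras. Let $W$ be a standard Brownian motion in $\mathbb R^d$. We treat two cases together:

- $X=W$, with $d\ge2$, alphabet $\{1,\dots,d\}$, and $\rho=d$;
- $X_t=(t,W_t)$, with $d\ge1$, alphabet $\{0,\dots,d\}$, and $\rho=\frac12(d+\sqrt{d^2+4})$.

In the first case, terms involving the letter $0$ are to be omitted.

### 2.1 The tensor algebra

**Definition 2.1 (Level).** The level $|w|$ of a word is its number of letters, with the letter $0$ counted twice. Its ordinary length is $\operatorname{len}(w)$.

There are between $\rho^{k-1}$ and $\rho^k$ words of level $k$. We write tensor series as $x=\sum_wx^we_w$, with $e_ue_v=e_{uv}$. The projection onto levels at most $n$ is $\pi_n$, and $\operatorname{Ad}_gx=gxg^{-1}$.

**Definition 2.2.** For $r>0$, let $T_r$ be the Banach algebra of series with
$$\|x\|_r=\sum_wr^{-|w|}|x^w|<\infty.$$

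We often change norms, using that $\|x\|_r=(r'/r)^k\|x\|_{r'}$ on level $k$. For group-like $g$ we have $\|g^{-1}-1\|_r=\|g-1\|_r$.

On series without constant term, define the linear maps
$$\beta(e_{a_1\cdots a_k})=[e_{a_1},[\dots,[e_{a_{k-1}},e_{a_k}]]],\qquad (e_w)^\flat=e_w/\operatorname{len}(w).$$

**Proposition 2.3 ([Reu93, Chapter 1]).** *Both maps preserve levels. If $Z$ is a Lie series and $g$ is group-like, then*
$$\beta(Z^\flat)=Z,\qquad \beta(gx)=\operatorname{Ad}_g\beta(x),\qquad \|\beta x\|_{2r}\le\|x\|_r.\tag{1}$$

The first identity is the Dynkin–Specht–Wever theorem. The inequality holds because a bracket of $k$ letters expands into at most $2^{k-1}$ terms.

### 2.2 The Brownian signature

Let $S_{s,t}$ be the Stratonovich signature of $X$. It is group-like and satisfies Chen's identity $S_{s,t}S_{t,u}=S_{s,u}$. Rescaling time by $h$ multiplies level $k$ by $h^{k/2}$ in law. By factorial decay, almost surely $\sup_{t\le1}\|S_{0,t}\|_r<\infty$ for every $r>0$.

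From now on $N$ is a large integer. Constants $c,C$, and implied constants, may depend on $d$ and on parameters declared fixed, but not on $N$.

**Definition 2.4.** An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-Ce^{-cN^3}$.

We may intersect $e^{O(N^2)}$ such events when their constants are uniform. By the Borel–Cantelli lemma, such events almost surely hold for all large $N$.

Put
$$r(h)=N^5\sqrt h.$$

**Lemma 2.5.** *W.o.p., whenever $e^{-N^2}\le h\le1$ and $[s,t]\subseteq[0,1]$ has length at most $h$,*
$$\sum_{|w|=k}|S^w_{s,t}|\le(N^2\sqrt h)^k\quad\text{for all }k\ge1.\tag{2}$$
*In particular, for $h'\ge h$,*
$$\|S_{s,t}^{\pm1}-1\|_{r(h')}\le2N^{-3}\sqrt{h/h'}.\tag{3}$$

*Proof.* Consider the supremum of $(\sum_{|w|=k}|S^w_{s,t}|)^{1/k}$ over $k\ge1$ and $0\le s\le t\le1$. By the extension theorem [LCL07, Theorem 3.7], it is at most $C$ times one plus the homogeneous $\frac25$-Hölder norm of enhanced Brownian motion. It therefore has a Gaussian tail [FV10, Chapter 13]. Rescale, and take a union bound over pairs of adjacent dyadic intervals of length at least $e^{-N^2}$. □

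### 2.3 Inscribed polygons

For a partition $\mathcal D$ of $[s,t]$, let $X^{\mathcal D}$ be the linear interpolation of $X$ at its points. The *size* of $\mathcal D$ is its number of intervals. Repeated points are allowed.

**Definition 2.6 (Defect).** The defect of $\mathcal D$ is
$$E(\mathcal D)=\log\big(S(X^{\mathcal D})S_{s,t}^{-1}\big).$$

This is a Lie series with no one-letter terms. Suppose that $\mathcal D$ is the concatenation of partitions $\mathcal D_\alpha$ of consecutive intervals with left endpoints $t_\alpha$. Chen's identity gives
$$e^{E(\mathcal D)}=\prod_\alpha\exp\big(\operatorname{Ad}_{g_\alpha}E(\mathcal D_\alpha)\big),\qquad g_\alpha=S_{s,t_\alpha}.\tag{4}$$
Expanding the exponential and the logarithm shows that, if $\sum\|z_\alpha\|_r\le\frac14$, then
$$\Big\|\log\prod_\alpha e^{z_\alpha}-\sum_\alpha z_\alpha\Big\|_r\le C\Big(\sum_\alpha\|z_\alpha\|_r\Big)^2.\tag{5}$$
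If the $z_\alpha$ lie in levels at least $k$, the difference in (5) lies in levels at least $2k$.

## 3 Choosing the partition instead of the truncation level

Let $m_N$ be the least size of a partition of $[0,1]$ satisfying
$$\pi_NS(X^{\mathcal D})=\pi_NS_{0,1},$$
with $m_N=\infty$ if there is none.

**Theorem 3.1 (Exact matching).** *Almost surely, $m_N$ is finite for every $N$, and*
$$m_N=\rho^{N+o(N)}.$$

For a Stratonovich equation driven by $X$, write $Y$ for the solution, and $Y^{\mathcal D}$ for the solution of the same equation driven by $X^{\mathcal D}$. Fix $R>0$ and set
$$\varepsilon_m=\inf_{\mathcal D\text{ of size }m}\ \sup_{A,y_0}\|Y_1-Y_1^{\mathcal D}\|.$$
The supremum is over linear CDEs $dY=\sum_aA_aY\circ dX^a$, $Y_0=y_0$, in any finite dimension. The state space has the $\ell^1$ norm, $\|A_a\|\le R$, and $\|y_0\|\le1$. One partition must therefore serve all these equations.

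**Theorem 3.2 (Linear CDEs).** *Almost surely,*
$$\varepsilon_m=\exp\Big(-(1+o(1))\frac{(\log m)^2}{4\log\rho}\Big).$$

**Theorem 3.3 (Nonlinear CDEs).** *Almost surely there are partitions $\mathcal D_m$ of size $m$ with the following property. For every equation $dY=\sum_aV_a(Y)\circ dX^a$ whose vector fields are bounded with bounded derivatives of all orders, and every $q>0$,*
$$\|Y_1-Y_1^{\mathcal D_m}\|=O(m^{-q}).$$

Solutions are understood in the rough path sense, so that a single null set serves for all equations.

**Remark 3.4.** *The partitions must look ahead.* Suppose that $d\ge2$ and that $0=t_0\le\dots\le t_m=1$ are stopping times. Let $U_t$ be the displacement of $(W^1,W^2)$ since the last sample, and let $\Delta_i$ be its increments between samples. The error in the Lévy area has second moment $\frac14\mathbb E\int|U_t|^2dt$. Itô's formula gives
$$\sum\mathbb E|\Delta_i|^4=8\,\mathbb E\int|U_t|^2dt,\qquad\sum\mathbb E|\Delta_i|^2=2.$$
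By Cauchy–Schwarz, the second moment is at least $1/(8m)$. Bounds of this kind are familiar; see [FO20]. In contrast, Proposition 5.6 makes the area error zero outside an event of probability $O(e^{-c(\log m)^3})$.

## 4 Quadrature along a Brownian path

By (4), a small defect $z$ placed at time $t$ has global effect approximately $\operatorname{Ad}_{S_{0,t}}z$. We therefore need to know how well combinations of the running signatures $S_{0,t}$ reproduce a given word. The dual statement is a form of Norris's lemma [Nor86; HP13], in which we need the precise dependence on the level.

### 4.1 Anti-concentration

**Lemma 4.1.** *Let $\nu\ge2$ and $f(t)=\sum_{|w|\le\nu}a_wS^w_{0,t}$, with deterministic coefficients. Then*
$$\int_0^1\mathbb P\big(|f(t)|\ge\nu^{-C\nu}\max_w|a_w|\big)\,dt\ge\tfrac12.$$

*Proof.* Let $\ell(x)=\sum a_wx^w$, $f^*=\sup_{t\le1}\|f(t)\|_{L^2}$, and $\Delta=e_0+\frac12\sum_{i\ge1}e_{ii}$.

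Take $\nu$ consecutive time intervals of lengths $\tau_k\in[\frac1{2\nu},\frac1\nu]$. Shift $W$ by the polygon with increments $x_k\in[-\frac1\nu,\frac1\nu]^d$ on these intervals. The shift has squared Cameron–Martin norm at most $2d$. The shifted path has expected signature $\prod_k\exp(x_k+\tau_k\Delta)$; compare [LV04]. By the Cameron–Martin theorem and Cauchy–Schwarz, the polynomial
$$P(x,\tau)=\ell\Big(\prod_{k=1}^\nu\exp(x_k+\tau_k\Delta)\Big)$$
is bounded by $e^df^*$ on this box.

The degree of $P$ is at most $\nu$. By Markov's polynomial inequality [BE95], each differentiation multiplies its supremum on the box by at most $4\nu^3$. Taylor expansion from the point $x_k=0$, $\tau_k=1/\nu$ then bounds every derivative at the origin by $\nu^{C\nu}f^*$.

Differentiating once in each of the first $k$ factors gives $\ell(b_1\cdots b_k)$, for any choice of $b_i\in\{e_1,\dots,e_d,\Delta\}$. Every word of level at most $\nu$ is a combination of such products with $k\le\nu$, with total coefficient at most $(1+d/2)^\nu$. Hence $f^*\ge\nu^{-C\nu}\max|a_w|$.

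By scaling and the symmetry $W\mapsto-W$, the function $\mathbb Ef(t)^2$ is a polynomial in $t$ of degree at most $\nu$. The Remez inequality [BE95] gives $\|f(t)\|_{L^2}\ge C^{-\nu}f^*$ on a set of measure at least $\frac34$.

Finally, the Carbery–Wright inequality [CW01] states that
$$\mathbb P(|F|\le a\|F\|_{L^2})\le C\nu a^{1/\nu}$$
for nonzero Gaussian polynomials $F$ of degree at most $\nu$. It passes to $L^2$ limits, and so applies to $f(t)$. Choose $a$ to make the right side $\frac14$. The result follows since $(\frac34)^2>\frac12$. □

### 4.2 A Norris lemma for all levels

In this subsection $r=r(1)=N^5$, and we work on the event of Lemma 2.5. For a linear functional $\ell$ on $T_r$ of norm at most one, put
$$p_w(t)=r^{|w|}\ell(S_{0,t}e_w),\qquad g^u_{s,t}=r^{-|u|}S^u_{s,t}.$$
Then $|p_w|\le2$. Chen's identity and (2) give
$$p_w(t)=\sum_ug^u_{s,t}\,p_{uw}(s),\qquad\sum_{|u|=k}|g^u_{s,t}|\le(N^{-3}\sqrt h)^k\tag{6}$$
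for $0\le t-s\le h$ and $e^{-N^2}\le h\le1$.

The functionals we need depend on the whole path, so the $p_w$ are not adapted. We handle this by approximating them with a small family of adapted processes. The encoding is a multiscale version of the classical encoding of a function by rounded Taylor coefficients [KT59].

**Lemma 4.2.** *Let $2\le\nu\le2N$ be an integer and $\eta=\rho^{-\nu^2/4}$. W.o.p., for every $\ell$ of norm at most one,*
$$|p_u(t)|\le N^{C\nu}\rho^{\nu|u|/2}\eta\quad\text{for all }|u|\le\nu,$$
*outside a set of times of measure at most $2\operatorname{Leb}\{t:|p_\emptyset(t)|>\eta\}+2/N$.*

*Proof.* Let $\sigma_k=\min(\rho^{k-\nu},1)$ and $\eta_k=\prod_{i\ge k}\sqrt{\sigma_i}$. Then $\eta_0\le\eta$ and $\sigma_k^{i/2}\eta_{k+i}\le\eta_k$.

A *code* assigns a number $c_w(s)\in\eta_0\mathbb Z\cap[-2,2]$ to every word with $|w|\le\nu$ and every multiple $s\in[0,1]$ of $\sigma_{|w|}$. It has at most $2(\nu+1)\rho^\nu$ entries, so there are at most $\exp(C\nu^3\rho^\nu)$ codes.

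A code defines adapted processes by downward recursion on the level. Set $\tilde p_w=0$ for $|w|>\nu$, and otherwise
$$\tilde p_w(t)=c_w(s)+\sum_{u\ne\emptyset}g^u_{s,t}\,\tilde p_{uw}(s),$$
where $s$ is the last multiple of $\sigma_{|w|}$ not exceeding $t$. If the code is obtained by rounding the values $p_w(s)$, then
$$\sup_t|p_w(t)-\tilde p_w(t)|\le2\eta_{|w|}\quad\text{for every }w.\tag{7}$$
This is clear above level $\nu$. At level $k\le\nu$, induction and (6) bound the error by $\eta_0+\sum_{i\ge1}(N^{-3}\sqrt{\sigma_k})^i\,2\eta_{k+i}\le2\eta_k$.

Divide $[0,1]$ into cells of length $\sigma=1/\lceil N^{10}\rho^\nu\rceil$, and fix a code. Call a cell $[s,s+\sigma]$ *active* if
$$\max_u\sigma^{|u|/2}|\tilde p_u(s)|\ge H\eta,\qquad H=N^{C\nu}.$$
Let $\phi_s$ be the fraction of times $t$ in the cell at which $|\sum_u\tilde p_u(s)g^u_{s,t}|\ge5\eta$. Whether a cell is active is known at time $s$. If $C$ is large enough, Lemma 4.1 and scaling give $\mathbb E[\phi_s\mid\mathcal F_s]\ge\frac12$ on active cells.

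By the Azuma–Hoeffding inequality,
$$\sigma\sum_{\text{active}}\phi_s\ge\frac\sigma2\,\#\{\text{active cells}\}-\frac1N,\tag{8}$$
except with probability $\exp(-N^8\rho^\nu/2)$. Thus w.o.p. (8) holds for every code.

Now take any $\ell$ and its code. By (6) and (7), the sum defining $\phi_s$ is within $3\eta$ of $p_\emptyset(t)$. Every time counted on the left of (8) therefore has $|p_\emptyset(t)|>\eta$. This gives the stated bound on the measure of the active cells.

On any other cell, (7) gives $\sigma^{|u|/2}|p_u(s)|\le(H+2)\eta$ for all words $u$. By (6), twice this bound holds throughout the cell, which proves the lemma. □

**Proposition 4.3.** *Fix $\kappa\in(\frac14,1]$, and let $N^{1/10}\le j\le N$. W.o.p., every bounded linear functional $\ell$ on $T_r$ satisfies*
$$r^{|w|}|\ell(e_w)|\le\max\Big\{N^{-2}\|\ell\|,\ \rho^{\kappa j^2}\int_0^1|\ell(S_{0,t})|\,dt\Big\}\quad\text{for all }|w|\le j.$$

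*Proof.* Normalise $\|\ell\|=1$. We may assume that $\int|p_\emptyset|\le\rho^{-\kappa j^2}$, since otherwise the claim is immediate.

Fix $1<\lambda<\lambda'<2\sqrt\kappa$ and an integer $q>\lambda^2/((\lambda-1)(\lambda'-\lambda))$. Put
$$a=j/q+2,\qquad\nu_i=\lfloor\lambda'j\rfloor-i\lceil\lambda a\rceil\quad(0\le i\le q).$$
All the $\nu_i$ lie between $(\lambda'-\lambda)j/2$ and $2j$, and
$$\nu_i^2-2a\nu_i-\nu_{i+1}^2\ge2(\lambda-1)a\nu_i-\lceil\lambda a\rceil^2\ge cj^2.$$
Since $N^{C\nu_i}=e^{o(j^2)}$, it follows that
$$N^{C\nu_i}\rho^{a\nu_i/2}\rho^{-\nu_i^2/4}\le\rho^{-\nu_{i+1}^2/4}.\tag{9}$$

Write $w=u_q\cdots u_1$, where each factor has level at most $a$ and may be empty. Let $v_i=u_i\cdots u_1$, and let $\mu_i$ be the measure of $\{t:|p_{v_i}(t)|>\rho^{-\nu_i^2/4}\}$. Our assumption gives $\mu_0=o(1)$.

Apply Lemma 4.2, with $\nu=\nu_i$, to the functional $x\mapsto r^{|v_i|}\ell(xe_{v_i})$. Together with (9), it gives $\mu_{i+1}\le2\mu_i+2/N$. Hence $\mu_q<1$, and there is a time $t$ with $|p_w(t)|\le\rho^{-\nu_q^2/4}$. By (3), $|p_w(0)-p_w(t)|\le2N^{-3}$. So $|p_w(0)|\le N^{-2}$. □

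**Corollary 4.4 (Quadrature).** *Let $\kappa,j$ be as above, let $[s,s+h]$ be a given interval, and put $r=r(h)$. W.o.p., for every $|u|\le j$ there is a representation*
$$r^{|u|}e_u=\sum_t\mu_tS_{s,t}+U_u,\qquad\sum_t|\mu_t|\le\rho^{\kappa j^2},\qquad\|U_u\|_r\le2N^{-2},\tag{10}$$
*with finitely many nodes $t\in[s,s+h)$.*

*Proof.* By scaling, take the interval to be $[0,1]$. Add the ball of radius $N^{-2}$ to the convex hull of the points $\pm\rho^{\kappa j^2}S_{0,t}$, $t<1$. By Proposition 4.3, no bounded functional strictly separates $r^{|u|}e_u$ from this set. By the Hahn–Banach theorem, it lies in the closure. □

## 5 Construction of the partition

We move the defect to higher levels on successively longer intervals, cancelling it with small defects of lower level which we introduce deliberately. The approach is related to the commutator proof of Chow's theorem, and to noise shaping in quantisation [DD03].

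### 5.1 Steering

The vertices of the polygon are not differentiable functions of the sample times, and a partition with a prescribed defect need not depend continuously on that defect. We therefore keep all the requirements as fixed point equations, and solve them together at the end.

**Definition 5.1.** A *steering* of an interval, with target set $\mathcal Z$, consists of:

- a nonempty compact convex set $\Theta$ in a finite-dimensional space;
- a continuous family $\mathcal D(\theta)$, $\theta\in\Theta$, of partitions of the interval, all of the same size;
- a continuous map $F:\Theta\times\mathcal Z\to\Theta$.

We say that $\theta$ *solves* the target $\zeta$ if $F(\theta,\zeta)=\theta$.

By Brouwer's theorem, every target has a solution.

Let $\mathfrak m$ be the span of the brackets with at least two letters and level at most three.

**Lemma 5.2.** *There is a deterministic continuous family of partitions $\mathcal D(y)$ of $[0,1]$, of fixed size and indexed by $y\in\mathfrak m$ with $\|y\|_1\le1$, such that with positive probability*
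$$\|\pi_3E(\mathcal D(y))-y\|_1\le\tfrac12\quad\text{for all such }y.$$

*Proof.* The lift of every piecewise linear path lies in the support of enhanced Brownian motion [FV10, Chapter 13]. It therefore suffices to obtain the bound $\frac14$ with $W$ replaced by one such path.

A spatial loop at the origin of duration $T$ has $\pi_3\log S=Te_0+\lambda$, with $\lambda\in\mathfrak m$. The quantity $\lambda$ is additive under concatenation, because all cross brackets have level at least four. For a triangle with vertices $0,u,v$, the Baker–Campbell–Hausdorff formula gives
$$\lambda=\tfrac12[u,v]+\tfrac16[u+v,[u,v]],$$
up to an error which vanishes as the duration tends to zero. Consider three families of loops, with a real parameter $z$.

1. The triangle $(0,u,v+zu)$ gives a constant plus $\frac z6[u,[u,v]]$.
2. The triangle $(0,u,zv)$ followed by $(0,-u,-zv)$ gives $z[u,v]$.
3. Travelling to $zv$ and back, with a fixed small time $T$ for each leg, gives $-Tz[e_0,v]$.

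These directions span $\mathfrak m$. For the cubic brackets this follows from polarisation and the Jacobi identity.

Concatenating finitely many such families, with independent parameters, gives closed polygons with $\lambda=\lambda_0+y$. Here $y$ may range over any prescribed bounded subset of $\mathfrak m$, and the error is as small as we wish.

Take $y$ in the unit ball. Each vertex then moves along a bounded line segment. Let $\gamma$ be a loop which runs along these segments in order, spending a very short time on each. All the polygons are inscribed in $\gamma$, at times continuous in $y$, with an arbitrarily small change of timing.

By the same construction there is a further loop $\gamma'$ with $\lambda(\gamma')$ arbitrarily close to $\lambda_0-\lambda(\gamma)$. Append it, put no partition points in its interior, and rest at the origin until time one. The truncated defect is the value of $\lambda$ for the polygon minus $\lambda(\gamma)+\lambda(\gamma')$, which is uniformly close to $y$. □

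### 5.2 The first levels

For the rest of this section, set
$$j=\lceil N^{1/10}\rceil,\qquad n=3j+2,\qquad K=\lceil e^{j^3}\rceil,\qquad\tau=K^{-8}.$$
Fixed powers of $K$ are $e^{o(N)}$, so we can afford a wasteful construction up to level $n$.

**Lemma 5.3.** *A given interval of length $h$ has w.o.p. a steering of size $e^{O(j^3)}$ with the following properties, where $r=r(h)$.*

1. *Its targets are the Lie polynomials $Z$ of level at most $n$, without one-letter terms, for which $\|Z\|_r\le\tau^2$.*
2. *For every $\theta$, $\|E(\mathcal D(\theta))\|_r\le1$.*
3. *If $\theta$ solves $Z$, then $\pi_nE(\mathcal D(\theta))=Z$.*

*Proof.* Scale the interval to $[0,1]$.

*Adjustable cells.* In each interval $[\alpha/K,(\alpha+1)/K]$, consider the first $N^3$ cells of length $\tau$. By independence, w.o.p. for every $\alpha$ one of them, say $[t_\alpha,t_\alpha+\tau]$, satisfies the rescaled conclusion of Lemma 5.2. Its defects $E_\alpha(y)$ obey
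$$\|\pi_3E_\alpha(y)-y\|_{\sqrt\tau}\le\tfrac12\quad\text{for }y\in\mathfrak m,\ \|y\|_{\sqrt\tau}\le1.\tag{11}$$
These partitions have bounded size, so (3) gives $\|E_\alpha\|_{r(\tau)}\le1$. Hence $\|E_\alpha\|_r\le\tau$ and $\|E_\alpha-\pi_3E_\alpha\|_r\le\tau^2$.

*The remaining cells.* Put $k=\tau^{-5}$. Cut the rest of $[0,1]$ into cells of length $\eta=k^{-5}$, and give each cell $k$ equal steps. Summing (3) over these steps shows that the defect of a cell has $\|\cdot\|_{r(k\eta)}$-norm at most one. Its levels three and above therefore have $\|\cdot\|_r$-norm at most $(k\eta)^{3/2}=\eta/k$.

Level two of this defect is minus the sum of $k$ independent Lévy areas. These are centred and have exponential tails on the scale $\eta/k$. By Bernstein's inequality, w.o.p. the sum is at most $N^3\eta k^{-1/2}$ in every cell. The norms of the defects of all the remaining cells thus add up to at most $2k^{-1/2}\le\tau^2$.

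Let $\Theta$ be the product of the $K$ balls in (11), and write $\theta=(y_\alpha)$. By (3), (4) and (5),
$$E(\mathcal D(\theta))=\sum_\alpha\operatorname{Ad}_{S_{0,t_\alpha}}\pi_3E_\alpha(y_\alpha)+Q(\theta),\qquad\|Q(\theta)\|_r\le CK^2\tau^2.\tag{12}$$
Here $Q$ is a Lie series without one-letter terms, with continuous coordinates. In particular property 2 holds.

*A right inverse.* Apply Corollary 4.4 up to level $n$, with $\kappa=1$. Move each node to a point $t_\alpha$ within distance $1/K$. This changes the remainder by at most $\rho^{n^2}K^{-1/2}\le N^{-2}$.

Consider the span of the words with at least two letters and level at most $n$. For letters $a,b$, use the resulting weights for $u$ to define
$$e_{uab}\longmapsto r^{-|u|}\pi_n\sum_\alpha\mu_\alpha S_{0,t_\alpha}e_{ab}.$$
This linear map is within $3N^{-2}$ of the identity, so its inverse has norm at most two. Apply the inverse to $Z^\flat$, and then use (1). We obtain linear maps $G_\alpha$ with values in $\mathfrak m$ such that
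$$Z=\pi_n\sum_\alpha\operatorname{Ad}_{S_{0,t_\alpha}}G_\alpha Z,\qquad\|G_\alpha Z\|_r\le4\rho^{n^2}\|Z\|_r\le K\|Z\|_r,$$
for all Lie polynomials $Z$ of level at most $n$ without one-letter terms.

*The fixed point map.* Set
$$F_\alpha(\theta,Z)=y_\alpha-\pi_3E_\alpha(y_\alpha)+G_\alpha\big(Z-\pi_nQ(\theta)\big).$$
The last term has $\|\cdot\|_{\sqrt\tau}$-norm at most $C(r/\sqrt\tau)^3K^3\tau^2=CN^{15}/K\le\frac12$. By (11), $F$ takes values in $\Theta$. At a fixed point, (12) gives property 3. □

### 5.3 Raising the level

Fix $\delta\in(0,1)$. Choose integers $b\ge3$ and $M\ge16$ such that $M=\rho^{\gamma b}$ with $1<\gamma<1+\delta$, and fix $\kappa\in(\frac14,\frac\gamma4)$. Each step of the construction will join $M$ intervals and gain $b$ levels.

Put $L=\lceil N/b\rceil$, and for $l\in\mathbb Z$ let
$$n_l=3j+bl,\qquad h_l=N^{-12}M^{l-L},\qquad r_l=r(h_l).$$
Thus $r_{l+1}=\sqrt M\,r_l$ and $r_L=1/N$. For $0\le l\le L$, a *block of generation $l$* is an interval $[ih_l,(i+1)h_l]\subseteq[0,1]$ with $i$ an integer.

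Let $B=\tau^{-8}$ and $r'=r(h_0/B)$. Define weights $\omega_k$ by
$$\omega_{n_0}=\tau^3(r')^{n_0},\qquad\omega_k=r_l\,\omega_{k-1}\quad\text{for }n_{l-1}<k\le n_l.$$
The weight $\omega_k$ is the size of defect that we will be able to prescribe at level $k$. Introduce the norms
$$|x|_*=\sum_w\frac{|x^w|}{\omega_{|w|}},\qquad|x|_l=\frac{\|x\|_{r_l}}{c_l},\quad\text{where }c_l=\omega_{n_l}r_l^{-n_l}.$$
The following properties come directly from the definitions and the monotonicity of $\omega_k/\omega_{k-1}$.

- **(a)** $c_0=\tau^3B^{-n_0/2}$ and $c_{l+1}=M^{-n_l/2}c_l$.
- **(b)** On level $k$, $|x|_{l+1}=M^{-(k-n_l)/2}|x|_l$.
- **(c)** $|x|_*\le|x|_l$, with equality on levels in $(n_{l-1},n_l]$.
- **(d)** On levels in $[n_l-j,n_l]$, $|x|_l\le M^{j^2}|x|_*$.

We work on the event that Lemma 2.5 holds, that Corollary 4.4 holds on every block, and that Lemma 5.3 holds on every grid interval of length $h_0/B$. There are $e^{O(N)}$ conditions, so this event holds w.o.p. The rest of the construction is deterministic.

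Let $\Gamma$ be the finite set of all left endpoints of blocks and all their quadrature nodes. For a family of tensors $\zeta=(\zeta_t)$ indexed by $\Gamma\cap[s,s+h)$, write
$$\widehat\zeta=\sum_tS_{s,t}\zeta_t,\qquad|\zeta|_*=\sum_t|\zeta_t|_*.$$

**Lemma 5.4.** *On a block of generation $l+1$, every tensor $x$ with levels in $(n_l,n_{l+1}]$ can be written as*
$$x=\widehat\xi+V,\qquad|\xi|_*+|V|_{l+1}\le CN^{-2}|x|_{l+1}.$$
*Here $\xi$ and $V$ depend linearly on $x$, each $\xi_t$ has levels in $[n_l-j,n_l]$, and $V$ has levels above $n_{l+1}$.*

*Proof.* Let $s$ be the left endpoint and $r=r_{l+1}$. Write a word with level in $(n_l,n_{l+1}]$ as $w=uv$, where $|u|\in\{j-1,j\}$. Then $|v|\in[n_l-j,n_l]$, and (10) gives
$$e_w=\sum_tS_{s,t}\big(r^{-|u|}\mu_te_v\big)+r^{-|u|}U_ue_v.\tag{13}$$
We have
$$r^{-|u|}\frac{\omega_{|w|}}{\omega_{|v|}}\le\prod_{i=0}^{|u|-1}M^{-\lfloor i/b\rfloor/2}=\rho^{-\gamma j^2/4+O(j)}.$$
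So the family in the first term of (13) has $|\cdot|_*$-norm at most
$$\rho^{(\kappa-\gamma/4)j^2+O(j)}|e_w|_{l+1}\le N^{-2}|e_w|_{l+1}.$$

The last term of (13) has levels at least $|v|$, and its $|\cdot|_{l+1}$-norm is at most $2N^{-2}|e_w|_{l+1}$. Add its levels up to $n_l$ to $\xi_s$, using (c). Put its levels above $n_{l+1}$ in $V$.

Extending linearly gives $x=\widehat\xi(x)+V(x)+Px$, where $P$ acts on the levels in $(n_l,n_{l+1}]$ and has norm at most $2N^{-2}$. Apply this identity to $(1-P)^{-1}x$. □

A *target* for a block of generation $l$ is a family $\zeta$ on that block, with levels in $[n_l-j,n_l]$ and $|\zeta|_*\le2-l/N$. The targets form a compact convex set in a finite-dimensional space.

**Proposition 5.5.** *Every block of generation $l$ has a steering of size at most $M^le^{Cj^3}$, with these targets, such that*
$$E(\mathcal D(\theta))=\beta\big(\widehat\zeta+J(\theta,\zeta)\big)\quad\text{whenever }\theta\text{ solves }\zeta.\tag{14}$$
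*The remainder $J$ is defined for all $(\theta,\zeta)$ and has continuous coordinates. It has levels above $n_l$ and satisfies $|J|_l\le1$.*

*Proof.* We first restate (4). Divide a block $[s,s+h]$ at points $t_\alpha$, and put $g_\alpha=S_{s,t_\alpha}$. For tensors $x_\alpha$ without constant term, define
$$Q=\Big(\log\prod_\alpha e^{\beta(g_\alpha x_\alpha)}-\sum_\alpha\beta(g_\alpha x_\alpha)\Big)^\flat.$$
If the pieces have defects $\beta x_\alpha$, then (1) and (4) give
$$E(\mathcal D)=\beta\Big(\sum_\alpha g_\alpha x_\alpha+Q\Big).\tag{15}$$
For arbitrary $x_\alpha$, (3) and (5) give
$$\|Q\|_{r(h)}\le C\Big(\sum_\alpha\|\beta x_\alpha\|_{r(h)}\Big)^2,\tag{16}$$
provided the sum is at most $\frac18$. In both applications below, the sum tends to zero.

*Generation zero.* Divide the block into $B$ equal intervals, each with its steering $(\Theta_\alpha,\mathcal D_\alpha,F_\alpha)$ from Lemma 5.3. Let $\zeta^\alpha$ be the restriction of the target to the $\alpha$th interval.

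For $n_0-j<k\le n_0$ we have $\omega_k/\omega_{k-1}\ge r'$. Thus $\omega_k(r')^{-k}\le\tau^3$ on all the levels of $\zeta$, and
$$\|\beta\widehat{\zeta^\alpha}\|_{r'}\le2^{n_0+2}\tau^3\le\tau^2.$$
So $Z_\alpha=\pi_n\beta\widehat{\zeta^\alpha}$ is an admissible target in Lemma 5.3. Take $\Theta=\prod\Theta_\alpha$, concatenate the partitions, and let $F$ have components $F_\alpha(\theta_\alpha,Z_\alpha)$. Define
$$J_\alpha=\Big((1-\pi_n)\big(E(\mathcal D_\alpha)-\beta\widehat{\zeta^\alpha}\big)\Big)^\flat,\qquad x_\alpha=\widehat{\zeta^\alpha}+J_\alpha,\qquad J=\sum_\alpha g_\alpha J_\alpha+Q.$$
At a solution $\beta x_\alpha=E(\mathcal D_\alpha)$, so (15) gives (14).

Each $J_\alpha$ has levels at least $n_0+3$, and $\|J_\alpha\|_{r'}\le2$. Therefore
$$\Big\|\sum_\alpha g_\alpha J_\alpha\Big\|_{r_0}\le4B^{1-(n_0+3)/2}=4\tau c_0.$$
Each $\beta x_\alpha$ has levels at least $2j$, and $\|\beta x_\alpha\|_{r'}\le2$. Hence $Q$ has levels at least $4j>n_0$, and (16) gives $\|Q\|_{r_0}\le CB^{2-2j}=o(c_0)$. This proves the case $l=0$.

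*From generation $l$ to generation $l+1$.* The block consists of $M$ blocks of generation $l$, with steerings $(\Theta_\alpha,\mathcal D_\alpha,F_\alpha)$, target sets $\mathcal Z_\alpha$ and remainders $J_\alpha$. We make their targets part of the unknown, by setting
$$\Theta=\prod_\alpha(\Theta_\alpha\times\mathcal Z_\alpha),\qquad\theta=(\theta_\alpha,\zeta^\alpha)_\alpha.$$
Let $\mathcal D(\theta)$ be the concatenation of the $\mathcal D_\alpha(\theta_\alpha)$, and put $x_\alpha=\widehat{\zeta^\alpha}+J_\alpha(\theta_\alpha,\zeta^\alpha)$.

The $x_\alpha$ have levels at least $n_l-j$, so $Q$ has levels at least $2(n_l-j)>n_l$. By (d), $|x_\alpha|_l\le5M^{j^2}$. It follows from (1) that
$$\|\beta x_\alpha\|_{r_{l+1}}\le(2/\sqrt M)^{n_l-j}\,5M^{j^2}c_l.$$
Using (16), (a), $M\ge16$ and $c_l\le e^{-j^3}$, we obtain
$$|Q|_{l+1}\le c_l\,(4/\sqrt M)^{n_l}e^{O(j^2)}=o(1).\tag{17}$$

Split a target for the large block as $\zeta=\zeta^-+\zeta^+$, where $\zeta^-$ contains the levels up to $n_l$. The residual that we must produce is
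$$G=\widehat{\zeta^+}-\sum_\alpha g_\alpha J_\alpha-Q.$$
It has levels above $n_l$, and $|G|_{l+1}\le C$ by (b), (c) and (17).

Let $G'=(1-\pi_{n_{l+1}})G$. By (3), replacing all the signatures in the first two terms of $G$ by $1$ changes $G$ by $O(N^{-3})$ in $|\cdot|_{l+1}$. After this replacement, $\zeta^+$ contributes nothing to $G'$. By (b), each $J_\alpha$ contributes at most $M^{-(b+1)/2}\le M^{-2}$. Hence
$$|G'|_{l+1}\le1/M+o(1).\tag{18}$$

By Lemma 5.4, write $G-G'=\widehat\xi+V$, with $|\xi|_*+|V|_{l+1}=O(N^{-2})$. Define $F$ by
$$\theta_\alpha\longmapsto F_\alpha(\theta_\alpha,\zeta^\alpha),\qquad\zeta^\alpha\longmapsto\text{the restriction of }\zeta^-+\xi\text{ to block }\alpha.$$
This map is continuous, because $\xi$ depends linearly on finitely many coordinates of $G$. It takes values in $\Theta$, because
$$|\zeta^-+\xi|_*\le2-\frac{l+1}N+O(N^{-2})\le2-\frac lN.$$

At a fixed point each $\theta_\alpha$ solves $\zeta^\alpha$, so the pieces have defects $\beta x_\alpha$. Moreover,
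$$\sum_\alpha g_\alpha x_\alpha+Q=\widehat{\zeta^-}+\widehat\xi+\widehat{\zeta^+}-G=\widehat\zeta-G'-V.$$
Thus (14) holds with $J=-G'-V$. This remainder has levels above $n_{l+1}$, and $|J|_{l+1}\le1$ by (18). All the estimates are uniform in $l$, so the induction is complete. □

**Proposition 5.6.** *Fix $\delta\in(0,1)$. W.o.p. there is a partition $\mathcal D$ of $[0,1]$, of size at most $\rho^{(1+\delta)N}$, with the following properties.*

1. *On each of the $N^{12}$ blocks of generation $L$, its defect has levels above $N$ and $\|\cdot\|_{2/N}$-norm at most $\rho^{-N^2/4}$.*
2. *On each block of generation zero, it has size $e^{O(j^3)}$ and its defect has levels at least $2j$.*

*In particular, $\pi_NS(X^{\mathcal D})=\pi_NS_{0,1}$.*

*Proof.* Use Brouwer's theorem to solve the target $\zeta=0$ on each block of generation $L$, and concatenate. The size is at most $N^{12}M^Le^{Cj^3}=\rho^{\gamma N+o(N)}$.

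Each of these blocks has defect $\beta J$, with levels above $n_L\ge N$. By (1) and (a),
$$\|\beta J\|_{2/N}\le c_L\le M^{-bL(L-1)/4}\le\rho^{-N^2/4}.$$
A solution on a block restricts to solutions on all its sub-blocks, so property 2 follows from (14) with $l=0$. The last assertion follows from (4). □

## 6 A lower bound

We now show that no short list of tensors approximates the Brownian signature well. The density estimate averages over a sphere of Brownian motions. This is a higher-dimensional form of the Gaussian rotation argument used for polynomial threshold functions in [Kan11].

**Proposition 6.1.** *Fix $\kappa>\frac14$. Let $\mathcal C$ be a deterministic set of at most $\exp(\rho^N)$ tensors. W.o.p.,*
$$\|\pi_N(S_{0,1}-z)\|_1>\rho^{-\kappa N^2}\quad\text{for every }z\in\mathcal C.$$

*Proof.* Let $\mathfrak n$ be the space of Lie polynomials of level at most $N$ whose coefficient of the one-letter word $0$ vanishes. Give it the Euclidean norm in word coordinates. Counting Lyndon words of level $N$ shows that its dimension $q$ is at least $c\rho^N/N$.

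Set $\Phi=\pi_N\log S_{0,1}-e_0\in\mathfrak n$, and define a quadratic form on $\mathfrak n^*$ by
$$\Lambda(\ell)=\sum_{i=1}^d\int_0^1\ell\big(\pi_N\operatorname{Ad}_{S_{0,t}}e_i\big)^2dt.$$

*Nondegeneracy.* Fix $\kappa'\in(\frac14,\min(\kappa,1))$ and put $r=N^5$. Let $\ell$ be a unit functional. Since $Z=\beta(Z^\flat)$ on $\mathfrak n$, some word $w\ne0$ of level at most $N$ has $|\ell(\beta e_w)|\ge e^{-CN}$. Exchanging its last two letters if necessary, we may assume that it ends in a letter $i\ne0$.

The functional $x\mapsto\ell(\pi_N\beta(xe_i))$ on $T_r$ has norm at least $e^{-CN}$. This norm is attained at $r^{|u|}e_u$ for some $|u|<N$. Applying Proposition 4.3 with $j=N$ to that word, and using (1), gives w.o.p.
$$\sqrt{\Lambda(\ell)}\ge e^{-CN}\rho^{-\kappa'N^2}\quad\text{for all unit }\ell.\tag{19}$$

*A density estimate.* We claim that, for every Borel set $A\subseteq\mathfrak n$,
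$$\mathbb E\big[\mathbf 1_{\{\Phi\in A\}}\sqrt{\det\Lambda}\,\big]\le N^q\operatorname{vol}(A).\tag{20}$$

Take independent Brownian motions $W^{(0)},\dots,W^{(q)}$. For $\theta$ in the unit sphere $\mathbb S^q$, let $\Phi(\theta)$ be the value of $\Phi$ for the Brownian motion $\sum_a\theta_aW^{(a)}$. This is a polynomial in $\theta$ of degree at most $N$. By Bézout's theorem, each value has at most $2N^q$ nondegenerate preimages on the sphere. The area formula gives
$$\int_{\mathbb S^q}\mathbf 1_{\{\Phi(\theta)\in A\}}\,|\operatorname{Jac}\Phi(\theta)|\,d\theta\le2N^q\operatorname{vol}(A).$$

By rotation invariance, the expectation of the integrand does not depend on $\theta$. At $\theta=(1,0,\dots,0)$, for $1\le a\le q$,
$$(\partial_aS_{0,1})S_{0,1}^{-1}=\sum_{i=1}^d\int_0^1\operatorname{Ad}_{S_{0,t}}e_i\,dW^{(a),i}_t.$$
Given $W^{(0)}$, the truncations of these vectors are independent centred Gaussians with covariance $\Lambda$. They are obtained from the $\partial_a\Phi$ by applying $(e^{\operatorname{ad}Z}-1)/\operatorname{ad}Z$, where $Z=\log S_{0,1}$. This map is unipotent on $\mathfrak n$, so it has determinant one.

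The conditional mean of $|\operatorname{Jac}\Phi|$ is therefore $\sqrt{\det\Lambda}\;\mathbb E|\det G_q|$, where $G_q$ is a standard Gaussian $q\times q$ matrix. Since $|\mathbb S^q|\,\mathbb E|\det G_q|=2(2\pi)^{q/2}\ge2$, we obtain (20).

*Conclusion.* On the event of Lemma 2.5 we have $\|S_{0,1}-1\|_r\le\frac12$, and the truncated logarithm is $2$-Lipschitz on this ball. For a fixed $z$, the inequality $\|\pi_N(S_{0,1}-z)\|_1\le\rho^{-\kappa N^2}$ then confines $\Phi$ to a deterministic set of diameter at most $4r^N\rho^{-\kappa N^2}$.

By (20), the probability that $\Phi$ lies in this set and (19) holds is at most
$$\big(\rho^{(\kappa'-\kappa)N^2+O(N\log N)}\big)^q\le\exp(-cN\rho^N).$$
Sum over $z\in\mathcal C$. □

**Corollary 6.2.** *Fix $\kappa>\frac14$. W.o.p., every partition of size at most $\rho^N/N^4$ satisfies*
$$\|\pi_N(S(X^{\mathcal D})-S_{0,1})\|_1\ge\tfrac12\rho^{-\kappa N^2}.$$

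*Proof.* Let $m=\lfloor\rho^N/N^4\rfloor$. By (2), all increments of $X$ have coordinates bounded by $N^2$. Round the increments of the polygon to multiples of $e^{-N^3}$. This changes its truncated signature by at most $e^{-N^3}(CmN^2)^{N+1}=e^{-N^3+O(N^2)}$. There are at most $\exp(CmN^3)\le\exp(\rho^N)$ rounded polygons. Apply Proposition 6.1 to their signatures. □

*Proof of Theorem 3.1.* By Proposition 5.6, Corollary 6.2 and the Borel–Cantelli lemma, almost surely
$$\rho^N/N^4<m_N\le\rho^{(1+\delta)N}$$
for all large $N$. Let $\delta$ decrease to zero along a sequence. Since $m_N$ is nondecreasing, it is finite for every $N$. □

## 7 Approximation of solutions to CDEs

### 7.1 Linear CDEs

*Proof of Theorem 3.2.* Write $\Delta=S(X^{\mathcal D})-S_{0,1}$ and $r=1/\max(R,1)$. We have
$$\min(R,1)^N\|\pi_N\Delta\|_1\le\sup_{A,y_0}\|Y_1-Y_1^{\mathcal D}\|\le\|\Delta\|_r.\tag{21}$$
The upper bound follows from the expansion of a linear CDE in iterated integrals. For the lower bound, take the truncated tensor algebra as state space, with $y_0=1$ and $A_ay=R\,\pi_N(ye_a)$.

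For the partition of Proposition 5.6, use (4) and the finiteness of $\sup_t\|S_{0,t}^{\pm1}\|_r$. Almost surely, for all large $N$,
$$\|\Delta\|_r\le C'N^{12}\rho^{-N^2/4},$$
where $C'$ is random but independent of $N$. Given $m$, take $N=\lfloor\log_\rho m/(1+\delta)\rfloor$. Letting $\delta\downarrow0$ proves the upper bound on $\varepsilon_m$.

For the lower bound, choose $N\sim\log_\rho m$ with $\rho^N/N^4\ge m$. Apply Corollary 6.2 and (21), and let $\kappa\downarrow\frac14$. □

**Remark 7.1.** *No other encoding has a better rate.* Consider any method which stores the path in $k$ bits, and uses a deterministic decoder to predict the solution of each equation. For the equation used in the lower bound of (21), it has at most $2^k$ possible outputs. Proposition 6.1, with $N=\lceil\log_\rho k\rceil$, shows that its worst error is almost surely at least
$$\exp\big(-(1+o(1))(\log k)^2/(4\log\rho)\big).$$
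Rounding as in Corollary 6.2 stores our polygon in $O(m(\log m)^3)$ bits. Decoding through its signature truncated at level $\lfloor N^{3/2}\rfloor$ or beyond is not needed for this comparison: Theorem 3.2 already shows that $m$ samples attain the rate which $m^{1+o(1)}$ bits cannot beat.

### 7.2 Nonlinear CDEs

We use two standard facts from [FV10, Chapter 10], for vector fields as in Theorem 3.3. First, for each fixed $k\ge2$, the Euler step using words of length at most $k$ has error $O(a^{k+1})$, uniformly in the initial point. Here $a$ is the length of the driver, or its $\frac52$-variation as a rough path. Second, the flow driven by a fixed rough path is Lipschitz in the initial point, uniformly over subintervals of $[0,1]$.

*Proof of Theorem 3.3.* Take the partition of Proposition 5.6 with $\delta=\frac12$. Consider a block of generation zero, of length $h=h_0\le\rho^{-N}$.

By property 2 and (2), the polygon has length at most $e^{O(j^3)}N^2\sqrt h\le h^{2/5}$ on this block. The rough path $X$ has $\frac52$-variation $O(h^{2/5})$ there, with a random constant independent of $N$ and of the block. The two signatures agree on all words of length less than $j$.

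For fixed $k$ and large $N$, the two Euler steps therefore coincide. So the two flows across the block differ by $O(h^{2(k+1)/5})$, uniformly in the initial point. Replace $X$ by the polygon one block at a time, from left to right, and propagate each difference by the Lipschitz flow of $X$. This gives
$$\|Y_1-Y_1^{\mathcal D}\|=O\big(h^{2(k+1)/5-1}\big).$$
Given $m$, take the largest $N$ with $\rho^{3N/2}\le m$, so that $h=O(m^{-2/3})$. Since $k$ is arbitrary, the theorem follows. □

## 8 Conclusions

For Brownian data, choosing the partition is as powerful as raising the truncation level. A subsample of $\rho^{N+o(N)}$ points reproduces the level-$N$ signature exactly. Ordinary linear interpolation of the best $m$ samples solves linear CDEs at the optimal rate $\exp(-(1+o(1))(\log m)^2/(4\log\rho))$. For the driver $(t,W_t)$ with $d=1$, used in the experiments of [Dis24, Section 6.3], the constant $\rho$ is the golden ratio.

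The irregularity of the path is what makes this possible. A polygon inscribed in a circle always loses area, whereas Brownian motion offers defects of either sign at every scale.

The results are asymptotic existence statements. Our partitions come from Brouwer's theorem and use the path at very fine resolution, and we do not give an efficient algorithm for finding them. It remains open whether $m_N$ is within a constant factor of the dimension of the log signature, and whether the analogous results hold for fractional Brownian motion.
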